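# One Neuron and One Average: A Short Proof that Causal Transformers Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Meng, Lin and Zhang explain the reasoning of language models through a template-content (T-C) structure. Their theory rests on one theorem: causally masked Transformers can approximate every continuous causal sequence-to-sequence function. We give a one-page proof that uses no earlier approximation theorem. A single table-lookup lemma does all the feed-forward work, and attention is used once, to take a prefix average. The proof needs no hardmax limit, separation estimate or extra coordinate. It holds for every input distribution, with one head of size one and one ReLU neuron per block. The existence of T-C Transformers follows in a few lines.

## 1 Introduction

Autoregressive language models compute each output from the tokens up to that position. A theory of what they can express must therefore account for the causal mask. Yang et al. (2023) meet this issue when they ask whether a Transformer can separate the fixed *template* of an answer from its variable *content*. To show that it can, they extend the universal approximation theorem (UAT) of Yun et al. (2020) to masked attention. This extension, their Theorem B.2, is the theorem we reprove.

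Their argument stacks $n$ hardmax attention layers, where $n$ is the context window. It expands the output in binomial differences and compares magnitudes to show that the prefix can be recovered. Three further steps come from Yun et al.: quantizing the input, assigning the outputs, and returning from an idealized network to softmax and ReLU.

So how much of this is needed? Our key observation is that **quantizing, encoding and assigning outputs are the same operation**, a table lookup that single ReLU neurons perform exactly. We may fill the table as we like. If we fill it with numbers that are linearly independent over $\mathbb Q$, then **an average remembers which numbers went into it**, and attention requires no further analysis.

Our contributions are: 1) a self-contained proof of the causal UAT, using one lemma and the smallest head count, head size and feed-forward width; 2) the removal of the continuity assumption on the distribution, so that the theorem applies directly to a finite vocabulary; 3) short deductions of the $L^p$ and uniform versions. The complete proof of the theorem is in Appendix B, with notation in Appendix A.1.

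## 2 Background and related work

**Universality under a causal mask.** Several other proofs are now available. Kajitsuka and Sato (2023) distinguish contexts with one softmax layer and extend this step to masks. Furuya, de Hoop and Peyré (2026) treat all context lengths at once. De Feo (2026) transfers classical approximation theory to masked Transformers. Horbatko (2026, Lemma I.14) treats rotary encodings with adapters. These works have aims beyond the present theorem, so the table compares only the tools and sizes involved.

| Proof | Analysis of attention | Other ingredients | Model width |
|---|---|---|---|
| Yang et al. | Binomial expansion and magnitude bounds | Three steps of Yun et al. | $d+2$ |
| Kajitsuka and Sato (2023) | Separation bounds for the Boltzmann operator | Wide quantizing and memorizing layers | $d$ |
| Furuya et al. | Log-Laplace derivatives separate prefix laws | Stone–Weierstrass, ReLU approximation of polynomials | Growing, or $4d+1$ |
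| de Feo | Inversion of softmax mixing | Universality of shallow networks | More than $2d$ |
| This paper | Comparison of rational coefficients | Lemma B.2 | $d$ |

There is also a folklore shortcut: give each position its own $d$ coordinates, average, and cite the universality of wide networks. It needs width at least $nd$ and leaves the approximation to the cited theorem.

**Averaging as attention.** The closest construction is that of Jiao et al. (2025). They use attention only for averaging, without a mask and with feed-forward layers that widen as the error shrinks. Uniform attention also appears in Alberti et al. (2023) and Kajitsuka and Sato (2024). Identifying a set by a sum of codes appears in Zaheer et al. (2017), and rational independence is a standard way to choose such codes. Here it absorbs both the residual connection and the varying denominator created by the mask. The overall plan of quantizing, identifying the context and assigning values is due to Yun et al.

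**Residual networks with one neuron.** Lin and Jegelka (2018) proved that one neuron per residual block suffices for ordinary function approximation. Ruiz-Balet and Zuazua (2021) control neural ODEs by compressing cells and moving them while a half-space stays fixed. Our lemma is an exact, discrete form of that idea. What we add is a formulation that serves on both sides of the attention layer, and the short proof that results.

## 3 Lookup and averaging

### 3.1 Does an average forget the prefix?

An average of raw tokens loses information, but an average of suitable codes does not. Consider two binary tokens $a,b$. Encode the first by $\alpha_a\in\{1,\sqrt2\}$ and the second by $\beta_b\in\{\sqrt3,\sqrt5\}$. A masked average with a residual connection returns

$$2\alpha_a\ \text{ at position 1},\qquad \tfrac12\alpha_a+\tfrac32\beta_b\ \text{ at position 2}.$$

The six nonempty prefixes give six different numbers. A table with six entries can now assign any output to each prefix.

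### 3.2 One neuron makes lookup possible

A residual ReLU neuron leaves a half-space untouched. Place the keys of a table to the right of all its values. One neuron collapses the rightmost key interval to a point, and a second sends that point to its value. The point now lies on the left, where later neurons do not move it. Repeating this implements the table.

Lookup, averaging and lookup again give the following results.

**Proposition 3.1 (Causal UAT, informal).** *One masked average and a stack of single neurons can approximate any continuous causal function.*

**Proposition 3.2 (T-C Transformers, informal).** *Within a fixed context window, such a network can reproduce any T-C model exactly.*

The formal versions are Theorem B.1 and Proposition A.4.

## 4 Conclusions and limitations

The causal UAT follows from one lookup lemma and the uniqueness of coefficients in a linearly independent family. As in Yang et al., we fix the context window, omit layer normalization and prove only that suitable weights exist. The depth of the construction is exponential in $nd$. We do not recover the rates and general activations of de Feo, or the length-independent approximation of Furuya et al.

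## Appendix A. Formal definitions and T-C Transformers

### A.1 Preliminary

For $X\in\mathbb R^{n\times d}$, write $X_t$ for row $t$ and $X_{1:t}$ for the first $t$ rows. Norms are entrywise, $e_j$ is the $j$-th unit vector, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

**Definition A.1 (Causal function).** A map $f:\mathcal D\to\mathbb R^{n\times d}$ on $\mathcal D\subseteq\mathbb R^{n\times d}$ is *causal* if, for every $t$, the equality $X_{1:t}=X'_{1:t}$ implies $f(X)_{1:t}=f(X')_{1:t}$.

**Definition A.2 (Causal Transformer).** A network in $\mathcal C^{h,m,r}$ adds a trainable position embedding $E\in\mathbb R^{n\times d}$ to its input and then applies finitely many blocks. A block is a masked attention layer with $h$ heads of size $m$,

$$Z_t\mapsto Z_t+\sum_{a=1}^h W_O^a\,\frac{\sum_{i\le t}\exp\langle W_Q^aZ_t,W_K^aZ_i\rangle\;W_V^aZ_i}{\sum_{i\le t}\exp\langle W_Q^aZ_t,W_K^aZ_i\rangle},$$

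followed by a feed-forward layer $z\mapsto z+W_2(W_1z+b_1)_++b_2$ with $r$ hidden units, applied to every row.

This is the architecture of Yun et al. with the mask added. They use $(h,m,r)=(2,1,4)$. We use $\mathcal C^{1,1,1}$, which padding with zeros places inside every $\mathcal C^{h,m,r}$. Only two kinds of layer are needed:

- A **neuron** is a row-wise map $z\mapsto z+(\langle w,z\rangle-c)_+\,v+b$.
- The **average** is $Z_t\mapsto Z_t+\big(\frac1t\sum_{i\le t}Z_{i1}\big)e_1$. It is the attention layer with $W_Q=W_K=0$, $W_V=e_1^\top$ and $W_O=e_1$.

A layer with zero parameters is the identity, so neurons and averages can be composed in any order within $\mathcal C^{1,1,1}$.

### A.2 The existence of the template-content Transformer

Fix a finite vocabulary $\mathcal V$, an injective embedding $\iota:\mathcal V\to\mathbb R^d$ and a context window $n$. A *model* assigns a next token to nonempty token sequences of length at most $n$. We restate the definition of Yang et al.

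**Definition A.3 (T-C model).** Fix a causal labelling of the positions of each sequence as template or content. Two sequences are *aligned* if they have the same labels and the same tokens at template positions. A *T-C model* is a model for which aligned sequences remain aligned after each is extended by its predicted token.

**Proposition A.4.** *For every model $\mathcal M$, some $g\in\mathcal C^{1,1,1}$ with affine output logits and greedy decoding makes exactly the predictions of $\mathcal M$. In particular, every T-C model is realized by a causal Transformer.*

*Proof.* Extend $\mathcal M$ arbitrarily to any sequences on which it is undefined. On the finite set $\mathcal D=\iota(\mathcal V)^n$, define $f(\iota(w))_t=\iota(\mathcal M(w_{1:t}))$. This function is continuous and causal.

Apply Theorem B.1 with $p=2$ and the uniform distribution. Take $\varepsilon$ smaller than both $1/|\mathcal D|$ and half the least distance between token embeddings. The exceptional set has probability below $1/|\mathcal D|$, so it is empty.

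Hence the embedding nearest to $z=g(\iota(w))_t$ is that of $\mathcal M(w_{1:t})$. This token maximizes the affine logit $\langle\iota(v),z\rangle-\frac12\|\iota(v)\|_2^2$ over $v\in\mathcal V$. By the mask, $z$ depends only on $w_{1:t}$, so shorter inputs are covered too. ∎

This gives Proposition A.5 of Yang et al., in the fixed window that their proof also uses. Their within-task generalization follows by their own induction: an input aligned with a prefix of a memorized sample stays aligned with it at each step, and so receives the same template.

## Appendix B. The universal approximation theorem

**Theorem B.1 (Causal UAT).** *Let $\mathcal D\subset\mathbb R^{n\times d}$ be compact and let $f:\mathcal D\to\mathbb R^{n\times d}$ be continuous and causal. Let $P$ be any Borel probability measure on $\mathcal D$, let $1\le p<\infty$ and let $\varepsilon>0$. There is $g\in\mathcal C^{1,1,1}$, with only one non-identity attention layer, such that*

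$$P\big[\,\|f(X)-g(X)\|_p<\varepsilon\,\big]\ge1-\varepsilon .$$

The lemma says that neurons can read a coordinate, erase it, and add a vector chosen according to what was read.

**Lemma B.2 (Lookup).** *Let $j\in[d]$, let $I_1,\dots,I_N$ be disjoint compact intervals (possibly points), and let $y_1,\dots,y_N\in\mathbb R^d$. Some composition of neurons maps*

$$z\mapsto z-z_je_j+y_k\qquad\text{whenever } z_j\in I_k .$$

*Proof.* A translation along $e_j$ is a neuron and does not change $z-z_je_j$. So we may assume that the intervals $I_k=[a_k,b_k]$, numbered from left to right, lie strictly to the right of $b_0:=\max_k (y_k)_j$. For $k=N,\dots,1$ in turn, apply

$$z\mapsto z-(z_j-a_k)_+\,e_j,\qquad\text{then}\qquad z\mapsto z+\frac{(z_j-b_{k-1})_+}{a_k-b_{k-1}}\,(y_k-a_ke_j).$$

If $z_j\in I_k$, the first neuron sets $z_j$ to $a_k$ and the second adds $y_k-a_ke_j$. This gives the required vector, whose $j$-th coordinate is at most $b_0$. Both neurons fix the half-space $z_j\le b_{k-1}$, which contains the vectors still waiting and those already finished. ∎

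*Proof of Theorem B.1.* We may assume $\varepsilon<1$.

**1. Grid.** There is $\delta>0$ such that, for all $t\in[n]$ and $X,X'\in\mathcal D$,

$$\|X_{1:t}-X'_{1:t}\|_\infty<\delta\quad\Longrightarrow\quad\|f(X)_t-f(X')_t\|_p<\varepsilon/n. \tag{1}$$

Indeed, for each $t$ the pairs violating the conclusion form a compact set. On that set $\|X_{1:t}-X'_{1:t}\|_\infty$ is positive by causality, hence bounded away from zero.

For $0<\eta<\delta$, put $I_k=[k\delta,(k+1)\delta-\eta]$. Here $k$ ranges over a finite set $K\subset\mathbb Z$ such that the intervals $[k\delta,(k+1)\delta)$ cover all entries of all $X\in\mathcal D$. Let $G$ consist of those $X\in\mathcal D$ whose entries all lie in $\bigcup_kI_k$. As $\eta\downarrow0$, the set $G$ increases to $\mathcal D$, so we can fix $\eta$ with $P(G)\ge1-\varepsilon$. For $X\in G$, define $k_{tj}$ by $X_{tj}\in I_{k_{tj}}$.

**2. Lookup.** Choose real codes $c(t,j,k)$, for $(t,j,k)\in[n]\times[d]\times K$, that are linearly independent over $\mathbb Q$. Set $E_{tj}=tL$, with $L$ so large that the intervals $I_k+tL$ are pairwise disjoint.

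For $j=1,\dots,d$ in turn, apply Lemma B.2 to coordinate $j$, assigning the vector $c(t,j,k)e_1$ to the interval $I_k+tL$. Each application erases coordinate $j$, adds its code to coordinate 1, and leaves the later coordinates alone. For $X\in G$, row $t$ of $X+E$ thus becomes $u_te_1$, where

$$u_t=\sum_{j=1}^d c(t,j,k_{tj}).$$

**3. Average.** The average turns row $t$ into $s_t(X)e_1$, where

$$s_t(X)=u_t+\frac{u_1+\dots+u_t}{t}.$$

This is a rational combination of the codes. The codes with nonzero coefficient are exactly the $c(i,j,k_{ij})$ with $i\le t$ and $j\in[d]$. By independence, the number $s_t(X)$ determines $t$ and all these $k_{ij}$. Hence, for $X,X'\in G$,

$$s_t(X)=s_{t'}(X')\quad\Longrightarrow\quad t=t'\ \text{ and }\ \|X_{1:t}-X'_{1:t}\|_\infty<\delta. \tag{2}$$

**4. Lookup again.** The numbers $s_t(X)$, for $X\in G$ and $t\in[n]$, take finitely many values. For each value $s$, pick $X'\in G$ and $t'$ with $s_{t'}(X')=s$, and put $y_s=f(X')_{t'}$. Lemma B.2, with $j=1$ and the one-point intervals $\{s\}$, sends each $se_1$ to $y_s$. This completes the network $g$.

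For $X\in G$, (2) and (1) show that every row of $g(X)-f(X)$ has norm less than $\varepsilon/n$. Therefore $\|f(X)-g(X)\|_p<\varepsilon$ on $G$, and $P(G)\ge1-\varepsilon$. ∎

## Appendix C. Discussion of the construction

Nothing in this appendix is needed for Theorem B.1.

**Remark C.1 (Sinusoidal positions).** Yang et al. store $\rho_t=(\cos\frac{2\pi t}n,\sin\frac{2\pi t}n)$ in two extra coordinates. This fixed embedding can replace our trainable one. Choose $\gamma<1$ with $\langle\rho_i,\rho_t\rangle\le\gamma$ for all $i\ne t$, and let $\rho$ denote the two extra coordinates of a row. One neuron adds $(\langle\rho_t,\rho\rangle-\gamma)_+E_t/(1-\gamma)$ to the first $d$ coordinates. This equals $E_t$ at position $t$ and zero elsewhere, so $n$ neurons supply $E$.

**Remark C.2 (Integer codes).** Irrational codes are only a convenience. Take instead distinct positive powers of $B=2\cdot n!+1$. The base-$B$ digits of $n!\,s_t(X)$ are then $0$, $n!/t$ or $n!+n!/t$. The nonzero digits identify the codes present, so (2) still holds.

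**Remark C.3 ($L^p$ convergence).** Let $M$ bound the absolute values of the entries of $f$. For each $j$, append the neurons $z\mapsto z-(z_j-M)_+e_j$ and $z\mapsto z+(-z_j-M)_+e_j$. They clip the output to $[-M,M]$ without changing it on $G$. Then

$$\int\|f-g\|_p^p\,dP\le\varepsilon^p+\varepsilon\,nd\,(2M)^p .$$

So the theorem also holds in the integral form used by Yun et al., still within $\mathcal C^{1,1,1}$.

**Remark C.4 (Uniform convergence).** If we allow model width $3d$, linear input and output maps and several averages, the approximation can be made uniform on $\mathcal D$. We use shifted grids, an idea also used by Lu et al. (2021) and Jiao et al. (2025).

Take an integer $R\ge2$ and $\eta=\delta/R$. For $\ell\in[R]$, build a clipped network $g_\ell$ by Steps 2–4 from the intervals $I_k+\ell\delta/R$, enlarging $K$ as needed and using a common $E$. The open gaps of these $R$ grids are pairwise disjoint. Each $X\in\mathcal D$ therefore has an entry in a gap for at most $nd$ values of $\ell$, and

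$$\sup_{X\in\mathcal D}\Big\|f(X)-\frac1R\sum_{\ell=1}^Rg_\ell(X)\Big\|_p\le\varepsilon+\frac{2M(nd)^2}{R}.$$

To compute this mean, start with three registers $(X+E,0,0)$. For each $\ell$, copy the first register into the second and run the blocks of $g_\ell$ there. Then add $1/R$ times the second register to the third, and erase the second. After all $R$ rounds, read out the third register.

Copying, adding and erasing are compositions of maps $z\mapsto z+z_jv$. On a bounded set, such a map equals the neuron $z\mapsto z+(z_j+A)_+v-Av$ for large $A$. So one head of size one and one neuron per block still suffice.
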